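\documentclass[10pt,envcountsect,envcountsame]{llncs}
\usepackage{amsmath,amssymb,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\jump}{\mathsf{jump}}
\newcommand{\inv}{\mathsf{inv}}
\newcommand{\init}{\mathsf{init}}
\newcommand{\unsafe}{\mathsf{unsafe}}
\newcommand{\reach}{\mathsf{Reach}}
\newcommand{\sch}{\mathcal{S}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\title{Drift-Free $\delta$-Complete Analysis for Unbounded Reachability
of Compact Polynomial Hybrid Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The $\delta$-complete analysis of Gao, Kong, Chen and Clarke checks reachability within bounds on time and on the number of jumps, and it lets the integral form of each flow equation fail by $\delta$. We ask whether both bounds can be removed while $\delta$ remains a single error allowance for the entire run. We prove that they can for polynomial hybrid automata whose states and inputs range over compact boxes, provided that the integral is taken along the perturbed trajectory. An algorithm of elementary complexity either proves safety for all time, or shows that some unsafe run has an accumulated signed error that never exceeds $\delta$. Such runs respect linear conservation laws up to $\delta$, which runs under the persistent noise of earlier decidability theorems need not do. If the integral is taken along the exact solution, or if errors are accumulated in absolute value, the corresponding problem is undecidable even for a single polynomial ODE on a box.
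\end{abstract}

\section{Introduction}

Reachability is undecidable for very simple hybrid systems, and a standard remedy is to let the verifier report counterexamples of a slightly perturbed system. In the $\delta$-complete analysis of Gao, Kong, Chen and Clarke~\cite{GKCC}, the perturbation is applied to the formulas that describe the system. Flows are written there as integral equations, so a weakened flow has the form
\begin{equation}\label{eq:weak}
\Big|\,x(t)-x(0)-\int_0^t f(x(s))\,ds\,\Big|\le\delta .
\end{equation}
The analysis assumes a bound on the duration of flows and a bound on the number of jumps.

Known algorithms for unbounded time use a different perturbation, the \emph{persistent noise} $|\dot x-f(x)|\le\delta$~\cite{PBV,Franzle,AB,Ratschan}. Over a long run the difference is large. Under persistent noise of any positive size, a constant parameter can take every value in its range, two synchronized clocks can separate, and a closed chemical system can lose all its mass. Condition~\eqref{eq:weak} allows none of this, because its right-hand side does not grow with $t$. For the same reason the usual proof of decidability, which rounds the state to a grid after every step, is not available.

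We ask whether unbounded reachability is $\delta$-decidable under~\eqref{eq:weak} all the same. We prove that it is, for polynomial hybrid automata on compact boxes. The allowance does not even have to be renewed at jumps. Given such an automaton and a rational $\delta>0$, our algorithm returns one of two answers (Theorem~\ref{thm:main}):
\begin{itemize}
\item {\sf safe}: no run of any duration, with any number of jumps, reaches the unsafe set.
\item {\sf drift-free $\delta$-unsafe}: the unsafe set is reached by a run that starts exactly in the initial set, takes only exact jumps, stays within $\delta$ of the invariants, and has an accumulated error of norm at most $\delta$ at all times.
\end{itemize}
The second answer can also be made to respect, up to $\delta$, any given finite list of polynomial conservation laws (Corollary~\ref{cor:obs}).

The main step is a fact about arbitrary relations on a bounded subset of $\R^n$ (Theorem~\ref{thm:acc}). There is one existential formula, depending only on $n$, $\delta$ and the radius of the set, that contains the transitive closure of every such relation. Conversely, each pair that satisfies the formula is joined, up to $\delta$, by steps of the relation that have been \emph{translated} by at most $\delta$. No displacement is ever rounded.

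We also show that two natural stricter error models make the problem undecidable (Theorem~\ref{thm:undec}). In the first, the integrand of~\eqref{eq:weak} is evaluated along the exact solution. In the second, errors may not cancel. In terms of the disturbance $d=\dot x-f(x)$, the picture for polynomial systems on a box is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|l|l}
\hline
Error model & \ Linear conservation laws\ & \ Unbounded reachability\\
\hline
$\sup_t|d(t)|\le\delta$ & \ lost & \ $\delta$-decidable (known)\\
$\sup_t|\int_0^t d\,|\le\delta$\ & \ kept up to $\delta$ & \ $\delta$-decidable (Theorem~\ref{thm:main})\\
$\int_0^\infty|d|\le\delta$ & \ kept up to $\delta$ & \ not $\delta$-decidable (Theorem~\ref{thm:undec})\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:def} defines drift-free runs and compares them with other perturbations. Section~\ref{sec:main} gives the encoding and proves decidability, and Section~\ref{sec:undec} proves the negative result. Section~\ref{sec:disc} discusses the scope of the method, and Section~\ref{sec:concl} concludes.

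\paragraph{Related Work.}
The closest results concern persistent noise. Puri, Borkar and Varaiya~\cite{PBV} approximate differential inclusions by finite graphs. Fr\"anzle~\cite{Franzle}, Asarin and Bouajjani~\cite{AB}, and Ratschan~\cite{Ratschan} give procedures that terminate on systems that remain safe under small persistent perturbations. Blanc and Bournez~\cite{BB} and Blanc~\cite{Blanc} study the complexity of this approach. For polynomial automata on boxes, our procedure proves the safety of every system that is safe under some persistent noise, and of a strictly larger class (Corollary~\ref{cor:more}). Platzer and Qian~\cite{PQ} weaken the robustness requirement for ODEs on bounded horizons. Abou El Wafa and Platzer~\cite{AP} prove completeness for a robust logic that has unbounded reachability modalities but only bounded safety modalities. For timed automata, widened guards and drifting clocks are treated as separate perturbations in~\cite{DDMR}.

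The error models themselves are classical. Condition~\eqref{eq:weak} is equivalent to a bounded measurement error in the sense of Hermes~\cite{Hermes}, and summable errors underlie Easton's strong chains~\cite{Easton}. We know of no earlier decision procedure for unbounded reachability of nonlinear systems under the former. Exact reachability for polynomial flows on compact spaces is known to be undecidable~\cite{CMP}; Theorem~\ref{thm:undec} adds a fixed gap between the two answers. Our proofs use the rounding method of B\'ar\'any and Grinberg~\cite{BG}, Kleene's elimination of states~\cite{Kleene}, the general idea of loop acceleration (see e.g.~\cite{BHJ}), and Richardson's use of the sine as a test for integers~\cite{Richardson}.

\section{Drift-Free Perturbations of Hybrid Automata}\label{sec:def}

\subsection{Polynomial Automata and Their Runs}

Throughout, $|\cdot|$ is the Euclidean norm and polynomials have rational coefficients. A \emph{box} is a nonempty product of compact intervals with rational endpoints.

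\begin{definition}[Polynomial Hybrid Automata]
A \emph{polynomial hybrid automaton} $H$ consists of a box $X\subseteq\R^n$ of states, a box $W$ of inputs, a set of modes $Q=\{1,\dots,|Q|\}$, polynomial maps $f_q:X\times W\to\R^n$, and quantifier-free polynomial formulas $\init_q(x)$, $\inv_q(x)$, $\jump_{q\to q'}(x,x')$ and $\unsafe_q(x)$ for $q,q'\in Q$. We write $I_q=\{x\in X:\inv_q(x)\}$.
\end{definition}
The inputs make the flows nondeterministic. We do not assume that invariants are strictly imposed in the sense of~\cite{GKCC}.

\begin{definition}[Accumulated Error]
A \emph{candidate run} is a finite sequence $(q_i,T_i,x_i,w_i)_{0\le i\le k}$, where $q_i\in Q$, $T_i\ge0$, the map $x_i:[0,T_i]\to X$ is continuous, and $w_i:[0,T_i]\to W$ is measurable. Its \emph{residuals} and its \emph{accumulated error} are
\begin{align*}
r_i(t)&=x_i(t)-x_i(0)-\int_0^t f_{q_i}(x_i(s),w_i(s))\,ds,\\
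e_i(t)&=r_0(T_0)+\dots+r_{i-1}(T_{i-1})+r_i(t).
\end{align*}
It is \emph{unsafe} if $\unsafe_{q_k}(x_k(T_k))$ holds.
\end{definition}

\begin{definition}[Drift-Free $\delta$-Runs]
Let $\delta\ge0$. A candidate run is a \emph{drift-free $\delta$-run} if
\begin{itemize}
\item $\init_{q_0}(x_0(0))$ holds, and $\jump_{q_{i-1}\to q_i}(x_{i-1}(T_{i-1}),x_i(0))$ holds for $1\le i\le k$;
\item every $x_i(t)$ is within distance $\delta$ of some point of $I_{q_i}$;
\item $|e_i(t)|\le\delta$ for all $i$ and $t$.
\end{itemize}
For $\delta=0$ we obtain the ordinary \emph{runs} of $H$. We call $H$ \emph{safe} if none of its runs is unsafe.
\end{definition}

\subsection{Comparison with Other $\delta$-Perturbations}

The $\delta$-weakening $\varphi^\delta$ of a formula in negation normal form replaces each atom $p>0$ or $p\ge0$ by $p>-\delta$ or $p\ge-\delta$~\cite{GAC}. The automaton $H^\delta$ of~\cite{GKCC} is obtained by weakening every formula of $H$. Its flow condition~\eqref{eq:weak} can be read in two ways.
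\begin{itemize}
\item In the \emph{residual reading}, the integrand is evaluated along the trajectory under test. The condition is $|r_i(t)|\le\delta$.
\item In the \emph{nominal reading}, it is evaluated along the exact solution from $x_i(0)$. The condition is that $x_i$ stays within $\delta$ of that solution.
\end{itemize}
The encoding in~\cite{GKCC} treats solutions as function symbols, which amounts to the nominal reading. On a bounded horizon the choice is immaterial, since Gr\"onwall's inequality converts one reading into the other with a change of $\delta$. On an unbounded horizon it determines whether the problem is decidable.

For persistent noise we use the following convention. An \emph{$\varepsilon$-noisy run} has absolutely continuous pieces $y_i$ with $|\dot y_i-f_{q_i}(y_i,w_i)|\le\varepsilon$ almost everywhere. Every other condition on its states, including membership in $X$ and in the unsafe set, only has to hold at points within distance $\varepsilon$ of them.

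\begin{proposition}\label{prop:compare}
From $H$ one can compute a constant $c$ such that, for all $\delta\le1$:
\begin{enumerate}
\item every drift-free $\delta$-run is a run of $H^{c\delta}$ in the residual reading;
\item if there is an unsafe drift-free $\delta$-run, there is an unsafe $c\delta$-noisy run.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $c\ge2$ be a Lipschitz constant in $x$, on the $1$-neighborhood of $X$, for the maps $f_q$ and the polynomials in the invariants. Then $\inv^{c\delta}_{q_i}(x_i(t))$ holds, and $|r_i(t)|=|e_i(t)-e_i(0)|\le2\delta$. This proves the first claim. For the second, put $y_i=x_i-e_i$. Then $|y_i-x_i|\le\delta$ and $\dot y_i=f_{q_i}(x_i,w_i)$ almost everywhere.\qed
\end{proof}

\begin{example}\label{ex:slide}
Let $\dot x_1=x_2^2$ and $\dot x_2=-x_2$ on $[-2,2]^2$, with initial state $(0,0)$ and unsafe set $x_1\le-2$. For every $\varepsilon>0$, an $\varepsilon$-noisy run slides along the line $x_2=0$ into the unsafe set. Every drift-free $\delta$-run satisfies $x_1\ge-\delta$.
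\end{example}

\section{$\delta$-Complete Analysis for Unbounded Reachability}\label{sec:main}

\subsection{Encoding Runs as Paths}

Let $E$ be a binary relation on a Euclidean space. An \emph{$E$-path} is a finite sequence of points in which each consecutive pair belongs to $E$. A \emph{subpath} is a contiguous part of a path. For $s\ge0$ we put
$$E^{[s]}=\{(a+u,\,b+u):(a,b)\in E,\ |u|\le s\}.$$
A step of $E^{[s]}$ may be taken at a slightly wrong place, but its displacement is exact.

\begin{definition}[Step Relation]\label{def:step}
Let $0<\rho<1$. We identify a state $x$ in mode $q$ with the point $(x,q)\in\R^{n+1}$. The relation $E_{H,\rho}$ consists of all pairs $(a,a)$ and the following steps:
\begin{itemize}
\item \emph{flow steps} $((y,q),(y',q))$, where $y'-y=\tau f_q(x,w)$ for some $\tau\ge0$, $w\in W$ and $x\in I_q$ with $|y-x|\le\rho$ and $|y'-x|\le\rho$;
\item \emph{jump steps} $((x,q),(x',q'))$, where $x\in I_q$, $x'\in I_{q'}$ and $\jump_{q\to q'}(x,x')$.
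\end{itemize}
We put $A=\{(x,q):x\in I_q,\ \init_q(x)\}$ and $U=\{(x,q):x\in I_q,\ \unsafe_q(x)\}$.
\end{definition}

The next lemma translates between runs and paths. Its proof is routine and appears in the appendix.

\begin{lemma}\label{lem:runs}
Let $E=E_{H,\rho}$.
\begin{enumerate}
\item If $H$ has an unsafe run, there is an $E$-path from $A$ to $U$ that stays within distance $1$ of $X\times Q$.
\item If an $E^{[\rho]}$-path leads from $A$ to within $\rho$ of a point of $U$, then $H$ has an unsafe drift-free $3\rho$-run.
\end{enumerate}
\end{lemma}

\subsection{Acceleration}

We now capture paths of arbitrary length by a single formula. In this subsection and the next, $E$ is an arbitrary reflexive relation on $\R^n$. We write $\cone D$ for the set of finite nonnegative combinations of elements of $D$.

\begin{definition}[Acceleration Operator]
For $\varepsilon\ge0$ let
$$D_\varepsilon(a,b)=\{b'-a':(a',b')\in E\circ E,\ |a'-a|\le\varepsilon,\ |b'-b|\le\varepsilon\}.$$
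The relation $\Psi_\varepsilon E$ consists of the pairs $(a,b)$ that satisfy at least one of the following conditions:
\begin{itemize}
\item \emph{averaging:} $b-a\in\conv D_\varepsilon(a,b)$;
\item \emph{iteration:} $|b-a|\le\varepsilon$ and $b-a\in\cone D_\varepsilon(a,b)$.
\end{itemize}
A \emph{schedule} is a finite sequence $\sch=(\varepsilon_1,\dots,\varepsilon_k)$ of nonnegative rationals. Its \emph{cost} is $\sum_i\varepsilon_i$, and we write $\Psi_\sch E=\Psi_{\varepsilon_k}\cdots\Psi_{\varepsilon_1}E$.
\end{definition}

The relation $\Psi_\varepsilon E$ contains $E$, $E\circ E$ and $E^{[\varepsilon]}$. In particular it is reflexive. By Carath\'eodory's theorem, it is defined by the existential formula
\begin{equation}\label{eq:psi}
\begin{split}
\exists (a_j,m_j,b_j,\lambda_j)_{j=0}^{n}\ &\bigwedge_{j}\big(E(a_j,m_j)\wedge E(m_j,b_j)\wedge\lambda_j\ge0\big)\\
\wedge\ &\bigwedge_j\big(|a_j-a|^2\le\varepsilon^2\wedge|b_j-b|^2\le\varepsilon^2\big)\\
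\wedge\ &b-a=\sum_j\lambda_j(b_j-a_j)\ \wedge\ \Big(\sum_j\lambda_j=1\vee|b-a|^2\le\varepsilon^2\Big).
\end{split}
\end{equation}

To turn accelerated steps back into steps of $E$, we use the rounding argument of B\'ar\'any and Grinberg~\cite{BG}. We include the proof because we need a version that preserves the total. It relies on the Shapley--Folkman lemma~\cite{Starr}: each point of $\sum_i\conv C_i\subseteq\R^n$ is a sum of points $z_i\in\conv C_i$, of which all but at most $n$ lie in $C_i$.

\begin{lemma}[Rounding]\label{lem:round}
Let $C_1,\dots,C_m\subseteq\R^n$ be finite sets of vectors of norm at most $\mu$, with $0\in\conv C_i$. There are $z_i\in\conv C_i$ and a set $J$ of at most $n$ indices such that $z_i\in C_i$ for $i\notin J$, $\sum_i z_i=0$, and
$$\Big|\sum_{i\le t}z_i\Big|\le2n\mu\qquad(t\le m).$$
This bound remains true if each $z_i$ with $i\in J$ is replaced by an element of $C_i$.
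\end{lemma}
\begin{proof}
For $t=0,\dots,m$ we construct vectors $z_i^t\in\conv C_i$ ($i\le t$) with sum zero, and a set $J_t$ of at most $n$ indices outside which $z_i^t\in C_i$. Start with $J_0=\emptyset$. To pass from $t-1$ to $t$, give the index $t$ the vector $0$. Then rewrite the sum over $J_{t-1}\cup\{t\}$ by the Shapley--Folkman lemma, and let $J_t\subseteq J_{t-1}\cup\{t\}$ be the set of exceptional indices. The other vectors stay unchanged.

Put $z_i=z_i^m$ and $J=J_m$. If $i\le t$ and $i\notin J_t$, then $i\notin J$ and $z_i=z_i^t$. Hence $\sum_{i\le t}z_i=\sum_{i\in J_t}(z_i-z_i^t)$, both before and after the replacement.\qed
\end{proof}

\begin{lemma}[Shadowing]\label{lem:shadow}
If a $(\Psi_\varepsilon E)^{[s]}$-path leads from $y$ to $y'$, then an $E^{[s+10n\varepsilon]}$-path leads from $y$ to within $10n\varepsilon$ of $y'$.
\end{lemma}
\begin{proof}
We first reduce iteration to averaging. Suppose that $|b-a|\le\varepsilon$ and $b-a=\sum_j\lambda_jd_j$ with $\lambda_j\ge0$ and $d_j\in D_\varepsilon(a,b)$. Cut the segment from $a$ to $b$ into $K\ge\max(1,\sum_j\lambda_j)$ equal parts. For each part $(p,p')$, the set $D_{2\varepsilon}(p,p')$ contains every $d_j$, and it contains $0$ by reflexivity. Therefore $p'-p=(b-a)/K\in\conv D_{2\varepsilon}(p,p')$.

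After this subdivision we have points $y=y_0,\dots,y_m=y'$, vectors $u_i$ with $|u_i|\le s$, and finite sets $D_i\subseteq D_{2\varepsilon}(y_{i-1}-u_i,\,y_i-u_i)$ with $y_i-y_{i-1}\in\conv D_i$. The sets $C_i=D_i-(y_i-y_{i-1})$ satisfy the hypothesis of Lemma~\ref{lem:round} with $\mu=4\varepsilon$. Choose $z_i\in C_i$ whose partial sums have norm at most $8n\varepsilon$, and put $\tilde y_i=y_i+\sum_{j\le i}z_j$.

Then $\tilde y_i-\tilde y_{i-1}\in D_i$. So this difference equals $b'-a'$ for some $(a',b')\in E\circ E$ with $|a'-\tilde y_{i-1}|\le2\varepsilon+s+8n\varepsilon$. Thus two steps of $E^{[s+10n\varepsilon]}$ lead from $\tilde y_{i-1}$ to $\tilde y_i$. Finally, $\tilde y_0=y$ and $|\tilde y_m-y'|\le8n\varepsilon$.\qed
\end{proof}

\subsection{One Schedule for All Paths}

It remains to show that one cheap schedule connects the endpoints of all bounded paths. Kleene's elimination of states gives a first bound.

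\begin{lemma}[Elimination]\label{lem:kleene}
If an $E$-path is covered by $N$ sets of diameter at most $\eta$, then its endpoints are related by $\Psi_\eta^{3N}E$.
\end{lemma}
\begin{proof}
Let the sets be $Y_1,\dots,Y_N$, and put $E_j=\Psi_\eta^{3j}E$. We show by induction on $j$ that $E_j$ relates the endpoints of each subpath whose interior points lie in $Y_1\cup\dots\cup Y_j$. For $j=0$ the subpath has at most one step.

For $j\ge1$, let $p_1,\dots,p_l$ be its interior visits to $Y_j$. If there are none, the induction hypothesis applies. Otherwise they cut the subpath into pieces whose endpoints are related by $E_{j-1}$. All the $p_t$ are within $\eta$ of each other, and $p_l-p_1=\sum_t(p_{t+1}-p_t)$. Hence $(p_1,p_l)\in\Psi_\eta E_{j-1}$ by iteration. Two more applications of $\Psi_\eta$ attach the first and the last piece.\qed
\end{proof}

This schedule costs $3N\eta$. That is too much for a general path, where $N$ is of order $\eta^{-n}$. We therefore deform the path until it passes regularly through a few very small sets, and we treat the parts between these visits by induction on a dimension.

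\begin{definition}[Type of a Path]
A path has \emph{type} $(d,N,\eta)$ if it lies in the unit ball and, for some linear subspace $L$ of dimension $d$, it is covered by $N$ sets whose orthogonal projections to $L^\perp$ have diameter at most $\eta$.
\end{definition}

\begin{lemma}[Dimension Reduction]\label{lem:dim}
Given $0\le d\le n$, $N\ge1$ and a rational $\sigma\in(0,1]$, one can compute a rational $\eta>0$ and a schedule $\sch$ of cost at most $\sigma$ with the following property. For every reflexive $E$, the endpoints of every $E$-path of type $(d,N,\eta)$ are related by $\Psi_\sch E$.
\end{lemma}
\begin{proof}
We use induction on $d$. For $d=0$, apply Lemma~\ref{lem:kleene} with $\eta=\sigma/(3N)$.

Let $d\ge1$ and $\gamma=\sigma/8$. The unit ball is covered by $N_0=\lceil2n/\gamma\rceil^n$ sets of diameter at most $\gamma$. Let $\eta'$ and $\sch'$ be given by the induction hypothesis for $(d-1,\,NN_0,\,\sigma/3)$. Put
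$$\beta=\frac{\min(\eta',\gamma)}2,\quad g=\frac{\beta}{2d},\quad N_1=N\Big\lceil\frac2g+3\Big\rceil^d+n+2,\quad\eta=\frac{\sigma}{126\,nN_1}.$$
Then $\eta\le\beta$, because $N_1\ge1/\beta$. Also $3n\eta\le\gamma/2$. We take
$$\sch=(\sch',\ 0,\ \gamma,\ 3\gamma,\ \underbrace{7n\eta,\dots,7n\eta}_{3N_1},\ 0),$$
which costs at most $\sigma/3+\sigma/2+\sigma/6=\sigma$. We name the intermediate relations
$$E_1=\Psi_{\sch'}E,\quad E_2=\Psi_0E_1,\quad E_3=\Psi_\gamma E_2,\quad E_4=\Psi_{3\gamma}E_3,\quad E_5=\Psi_{7n\eta}^{3N_1}E_4.$$

Let $a_0,\dots,a_m$ be an $E$-path of type $(d,N,\eta)$, with subspace $L$ and sets $Y_1,\dots,Y_N$. Let $\pi$ and $\pi^\perp$ be the orthogonal projections to $L$ and $L^\perp$. Partition the points of the path into at most $NN_0$ \emph{cells}, each of diameter at most $\gamma$ and contained in one $Y_j$.

\smallskip\noindent\emph{Step 1: Cutting the path into blocks.}
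A \emph{loop} of a subpath is a vector $\ell=a_j-a_i$, where $i\le j$ are indices of the subpath and $a_i,a_j$ lie in the same cell. Every loop satisfies $|\ell|\le\gamma$ and $|\pi^\perp\ell|\le\eta$. Call a subpath \emph{thin} if there is a unit vector $p\in L$ such that $|\langle p,\ell\rangle|\le\beta$ for all its loops. One-point subpaths are thin, and so are subpaths of thin subpaths.

A thin subpath has type $(d-1,NN_0,\eta')$. Indeed, take the subspace $L\cap p^\perp$ and group the points of the subpath by cells. The projection of a loop to $\R p\oplus L^\perp$ has norm at most $\beta+\eta\le\eta'$. So $E_1$ relates the endpoints of every thin subpath.

Starting from $c_0=a_0$, repeatedly cut off the shortest initial subpath that is not thin. This gives \emph{blocks} $1,\dots,T$, where block $t$ runs from $c_{t-1}$ to $c_t$, followed by a thin remainder from $c_T$ to $a_m$. Each subpath of a block is thin, or is a thin subpath followed by one step. Hence $E_2$ relates its endpoints.

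Since $(c_T,a_m)\in E_1\subseteq E_5$ and $\sch$ ends with $\Psi_0$, it suffices to show that $(c_0,c_T)\in E_5$. We may assume $T\ge1$.

\smallskip\noindent\emph{Step 2: Steering a block.}
Let $\ell=a_j-a_i$ be a loop of block $t$. We can repeat it: go from $c_{t-1}$ to $a_j$, and then follow the part from $a_i$ to $c_t$ translated by $\ell$. We can also omit it: go from $c_{t-1}$ to $a_i$, and then follow the part from $a_j$ to $c_t$ translated by $-\ell$. As $E_2^{[\gamma]}\subseteq E_3$, this shows that $(c_{t-1},c_t\pm\ell)\in E_3\circ E_3$.

Let $Z_t$ be the convex hull of the vectors $\pm\ell$, over all loops of block $t$. Each $z\in Z_t$ satisfies $|z|\le\gamma$ and $|\pi^\perp z|\le\eta$. Averaging with radius $3\gamma$ gives
\begin{equation}\label{eq:steer}
(c_{t-1}+v,\ c_t+v+z)\in E_4\qquad\text{for all }z\in Z_t\text{ and }|v|\le\gamma.
\end{equation}

The block is not thin, so the support function of $\pi Z_t$ exceeds $\beta$ on every unit vector of $L$. Thus $\pi Z_t$ contains the ball of radius $\beta$ in $L$. Fix an orthonormal basis $b_1,\dots,b_d$ of $L$. Choose $z_{t,j}\in Z_t$ with $\pi z_{t,j}=\beta b_j$, and define a linear map $M_t:L\to\R^n$ by $M_tb_j=z_{t,j}/\beta$. Then $\pi M_t$ is the identity of $L$. Put $P_t=\pi^\perp M_t$.

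Let $B\subseteq L$ be the cube of vectors whose coordinates lie in $[-g,g]$. For $u,u'\in B$, the absolute values of the coordinates of $u-u'$ sum to at most $2dg=\beta$. Since $Z_t$ is convex and symmetric,
\begin{equation}\label{eq:M}
M_t(u-u')\in Z_t\quad\text{and}\quad|P_tu|\le\eta/2\qquad(u,u'\in B).
\end{equation}
The second statement is the case $u'=-u$ of the first.

\smallskip\noindent\emph{Step 3: Moving the cut points to a lattice.}
Let $\Lambda\subseteq L$ be the lattice generated by $gb_1,\dots,gb_d$. For $1\le t<T$ put $V_t=\{u\in B:\pi c_t+u\in\Lambda\}$. The corners of a lattice cube containing $\pi c_t$ show that $0\in\conv V_t$.

Apply Lemma~\ref{lem:round} to the sets $(P_t-P_{t+1})V_t$, with $\mu=\eta$. We obtain $u_t\in\conv V_t\subseteq B$, with $u_t\in V_t$ for all but at most $n$ indices, such that the vectors $(P_t-P_{t+1})u_t$ have sum zero and partial sums of norm at most $2n\eta$. Put $u_0=u_T=0$ and
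$$v_t=\sum_{j=1}^tM_j(u_j-u_{j-1})\qquad(0\le t\le T).$$
For $t\ge1$, summation by parts gives
$$\pi v_t=u_t,\qquad\pi^\perp v_t=\sum_{j=1}^{t-1}(P_j-P_{j+1})u_j+P_tu_t.$$
Hence $v_0=v_T=0$, $|\pi^\perp v_t|\le3n\eta$, and $|v_t|\le g\sqrt d+3n\eta\le\gamma$. Now use~\eqref{eq:steer} with $v=v_{t-1}$ and $z=M_t(u_t-u_{t-1})$, which lies in $Z_t$ by~\eqref{eq:M}. It shows that the points $c_t'=c_t+v_t$ form an $E_4$-path from $c_0$ to $c_T$.

\smallskip\noindent\emph{Step 4: Elimination.}
For all but at most $n+2$ indices $t$, the point $\pi c_t'$ lies in $\Lambda$ and has coordinates in $[-1-g,1+g]$. There are at most $\lceil2/g+3\rceil^d$ such lattice points. Group these $c_t'$ according to the lattice point and to a set $Y_j$ containing $c_t$. Two points of a group have the same projection to $L$, and their projections to $L^\perp$ differ by at most $\eta+6n\eta\le7n\eta$.

Adding the exceptional points as singletons, we cover the $E_4$-path by $N_1$ sets of diameter at most $7n\eta$. Lemma~\ref{lem:kleene} gives $(c_0,c_T)\in E_5$.\qed
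\end{proof}

\begin{theorem}[Uniform Acceleration]\label{thm:acc}
Given $n$ and rationals $R\ge1$ and $\sigma\in(0,1]$, one can compute a schedule $\sch$ of length at most $(2R/\sigma)^{(n+1)^{O(n)}}$ such that, for every reflexive relation $E$ on $\R^n$:
\begin{enumerate}
\item if an $E$-path from $a$ to $b$ lies in the ball of radius $R$ about the origin, then $(a,b)\in\Psi_\sch E$;
\item if $(a,b)\in\Psi_\sch E$, then an $E^{[10n\sigma]}$-path leads from $a$ to within $10n\sigma$ of $b$.
\end{enumerate}
\end{theorem}
\begin{proof}
All definitions are compatible with dilations. Replacing $\sigma$ by $\sigma/R$, we may therefore assume $R=1$. Every path in the unit ball has type $(n,1,\eta)$ for all $\eta$. So Lemma~\ref{lem:dim} gives a schedule of cost at most $\sigma$ with the first property. For the second, start from the one-step path $a,b$ and apply Lemma~\ref{lem:shadow} once for each entry of $\sch$, from last to first. Both the translation bounds and the endpoint errors add up to at most $10n\sigma$.

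For the length, let $\eta_d$ be the value produced at level $d$ of the induction. The cost parameter at every level is at least $3^{-n}\sigma$. Hence all values of $N$ and $1/\gamma$ are at most some $G=(2/\sigma)^{O(n^3)}$. The choice of parameters gives $1/\eta_0\le G^{O(1)}$ and $1/\eta_d\le(G/\eta_{d-1})^{O(n)}$. Thus $1/\eta_d\le(2/\sigma)^{(n+1)^{O(n)}}$ for all $d$. Level $d$ contributes at most $1/\eta_d$ entries.\qed
\end{proof}

\subsection{Decidability and Complexity}

\begin{theorem}[Decidability]\label{thm:main}
There is an algorithm that takes a polynomial hybrid automaton $H$, with compact state and input boxes, and a rational $\delta>0$, and returns a correct answer among the following:
\begin{itemize}
\item {\sf safe}: $H$ has no unsafe run;
\item {\sf drift-free $\delta$-unsafe}: $H$ has an unsafe drift-free $\delta$-run.
\end{itemize}
In particular, unbounded reachability is $\delta$-decidable for these automata when $H^\delta$ is given the residual reading.
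\end{theorem}
\begin{proof}
We may assume $\delta\le1$. Let $\rho=\delta/3$, and let $R$ be a rational bound on the norm of all points within distance $1$ of $X\times Q$. Compute the schedule $\sch$ of Theorem~\ref{thm:acc} for dimension $n+1$, radius $R$ and $\sigma=\rho/(10(n+1))$. By Definition~\ref{def:step} and~\eqref{eq:psi},
$$\reach_{H,\delta}:\quad\exists a\in A\ \exists b\in U.\ (a,b)\in\Psi_\sch E_{H,\rho}$$
is an existential sentence of real arithmetic. We decide it exactly.

If it is false, then $H$ is safe by the first parts of Lemma~\ref{lem:runs} and Theorem~\ref{thm:acc}. If it is true, their second parts give an unsafe drift-free $\delta$-run. The last claim follows by running the algorithm with a smaller $\delta$ and using Proposition~\ref{prop:compare}.\qed
\end{proof}

\begin{theorem}[Complexity]
Let polynomials be given as lists of monomials with exponents in unary. The algorithm of Theorem~\ref{thm:main} can be run in triply exponential space. For fixed $X$, $W$, $Q$ and $\delta$, it can be run in polynomial time.
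\end{theorem}
\begin{proof}
The length and the bit size of $\sch$ are at most doubly exponential in the input size. Each entry multiplies the number of occurrences of $E_{H,\rho}$ by $2(n+2)$. So $\reach_{H,\delta}$ has at most triply exponential size, and existential sentences can be decided in polynomial space~\cite{Canny}. If $X$, $W$, $Q$ and $\delta$ are fixed, so are $\sch$ and the number of variables. Sentences with a fixed number of variables can be decided in polynomial time~\cite{Renegar}.\qed
\end{proof}

\begin{corollary}\label{cor:more}
Run the algorithm with $\delta=1,\frac12,\frac14,\dots$ until it answers {\sf safe}. This sound procedure terminates on every polynomial hybrid automaton that, for some $\varepsilon>0$, has no unsafe $\varepsilon$-noisy run. It also terminates on some automata that have unsafe $\varepsilon$-noisy runs for all $\varepsilon>0$.
\end{corollary}
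\begin{proof}
Use Proposition~\ref{prop:compare} and Example~\ref{ex:slide}.\qed
\end{proof}

A drift-free run respects linear conservation laws, but it need not respect nonlinear ones. We can add these at will. For a polynomial map $h$ on $X$ with Jacobian $Dh$, define $e_i^h(t)$ in the same way as $e_i(t)$, from the residuals
$$h(x_i(t))-h(x_i(0))-\int_0^tDh(x_i(s))\,f_{q_i}(x_i(s),w_i(s))\,ds.$$

\begin{corollary}\label{cor:obs}
Given also a polynomial map $h$, the algorithm can guarantee that the run in its second answer satisfies $|e_i^h(t)|\le\delta$ for all $i$ and $t$.
\end{corollary}
\begin{proof}
Add variables $z$, ranging over a box that contains $h(X)$, with $\dot z=Dh(x)f_q(x,w)$. Require $z=h(x)$ in the initial conditions, in the invariants, and on both sides of every jump. Each run of $H$ lifts to a run of the new automaton, so the answer {\sf safe} remains correct.

Let $c$ be a Lipschitz constant of $h$ on $X$, and run the algorithm with $\delta'=\delta/(2+c)$. A drift-free $\delta'$-run of the new automaton projects to one of $H$. It satisfies $|h(x)-z|\le(1+c)\delta'$, by the invariants. Since $z=h(x)$ holds exactly at the start and at all jumps, $e_i^h(t)$ equals the $z$-part of the accumulated error plus $h(x_i(t))-z_i(t)$.\qed
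\end{proof}

\begin{example}[Elastic Bouncing Ball]
Let $\dot x=v$ and $\dot v=-10$ on $[0,20]\times[-20,20]$, with the jump $v'=-v$ at $x=x'=0$. The ball starts at $(10,0)$, and $x\ge11$ is unsafe. Arbitrarily small persistent noise can pump energy into the ball until it is unsafe. With $h=10x+v^2/2$, every run allowed by Corollary~\ref{cor:obs} has $h\le100+\delta$, so for $\delta=1$ the answer is {\sf safe}.
\end{example}

\begin{remark}
The conserved quantities need not be known in advance. If $h$ lists all monomials up to some degree, then every polynomial of at most that degree that is conserved by the flows and jumps changes along the run by at most $\delta$ times the norm of its coefficient vector.
\end{remark}

\section{Undecidability under Two Stricter Error Models}\label{sec:undec}

We now show that Theorem~\ref{thm:main} fails if errors may not cancel, and also under the nominal reading. One construction covers both cases.

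\begin{theorem}[Undecidability]\label{thm:undec}
Let $\delta=1/100$. Consider polynomial hybrid automata with a single mode $\dot x=f(x)$ and with no inputs, jumps or invariants. No algorithm distinguishes those that have an unsafe run from those in which no curve $x:[0,T]\to X$ from $\init^\delta$ to $\unsafe^\delta$ satisfies either of these conditions:
\begin{enumerate}
\item[(a)] $x$ is absolutely continuous and $\int_0^T|\dot x-f(x)|\,dt\le\delta$;
\item[(b)] each coordinate of $x$ stays within $\delta$ of that of the exact solution from $x(0)$.
\end{enumerate}
\end{theorem}
\begin{proof}
It is undecidable whether a polynomial $F\in\mathbb Z[\alpha_1,\dots,\alpha_m]$ has a root in $\mathbb N^m$~\cite{Mat}. Let $r\ge1$ be the degree of $F$, and let $S$ be the sum of the absolute values of its coefficients.

The variables are $\omega_j\in[0,1]$ and $u_j=c_j+\mathrm is_j$ with $c_j,s_j\in[-2,2]$, for $0\le j\le m$, together with $z\in[-1,1]$. We abbreviate
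$$\omega=\omega_0,\quad\alpha_j=\frac{\omega_j}{\omega},\quad\Gamma=(Sr)^2\Big(\frac2\omega\Big)^{2r},\quad\lambda=\frac{\omega^2}{16m\Gamma},\quad p=\lambda^2+s_0^2.$$
The equations are
$$\dot\omega_j=0,\qquad\dot u_j=\mathrm i\,\omega_j\,p\,u_j,\qquad\dot z=\kappa\,\omega^K\Big(\frac14-F(\alpha)^2-\Gamma\sum_{j=1}^ms_j^2\Big).$$
The integer $K\ge2r+3$ and the positive rational $\kappa\le1/(4m(Sr2^r)^2)$ are fixed below. The right-hand sides are polynomials, and they vanish for $z$ when $\omega=0$. Initially $u_j=1$ and $z=0$, and the $\omega_j$ are arbitrary. The unsafe set is $z\ge1/2$.

\smallskip\noindent\emph{Choice of $K$ and $\kappa$.}
For $\omega>0$ define
$$J_j=\int_0^\pi\frac{(u_je^{\mathrm i\alpha_j\tau})^2}{\lambda^2+(\operatorname{Im}(u_0e^{\mathrm i\tau}))^2}\,d\tau,\qquad V_0=\frac\Gamma{8\omega}\sum_{j=1}^m\operatorname{Re}\big[(e^{-2\pi\mathrm i\alpha_j}-1)J_j\big].$$
The flow shifts the argument $\tau$ of the integrand at rate $\omega p$, and the denominator equals $p$ at both ends of the interval. So the Lie derivative of $J_j$ is $\mathcal L_fJ_j=\omega(e^{2\pi\mathrm i\alpha_j}-1)u_j^2$. Since $\operatorname{Re}(u_j^2)=|u_j|^2-2s_j^2$, we get
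\begin{equation}\label{eq:lie}
\mathcal L_fV_0=\Gamma\sum_{j=1}^m\sin^2(\pi\alpha_j)\Big(\frac{|u_j|^2}2-s_j^2\Big).
\end{equation}
On $X$ we have $\alpha_j\le1/\omega$, and the denominator in $J_j$ is at least $\lambda^2$, a monomial in $\omega$. Differentiating under the integral, we can therefore compute integers $C$ and $a$ with $|V_0|,|\nabla V_0|\le C\omega^{-a}$ on $X\cap\{\omega>0\}$. They do not depend on $K$ or $\kappa$. We require $K\ge a+2$ and $\kappa\le1/(100(K+1)C)$. Then $V=\kappa\omega^KV_0$, extended by $0$ where $\omega=0$, is $C^1$ on $X$ and satisfies $|V|,|\nabla V|\le1/100$.

\smallskip\noindent\emph{Suppose that $F(\nu)=0$ with $\nu\in\mathbb N^m$.}
Take $\omega=1/(1+\max_j\nu_j)$ and $\omega_j=\nu_j\omega$. Then $u_0=e^{\mathrm i\theta}$ and $u_j=e^{\mathrm i\nu_j\theta}$, where $\dot\theta=\omega(\lambda^2+\sin^2\theta)$. In particular $|s_j|\le\nu_j|s_0|\le|s_0|/\omega$. The function $\dot z$ is periodic in time, with period
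$$P=\int_0^\pi\frac{d\theta}{\omega(\lambda^2+\sin^2\theta)}=\frac\pi{\omega\lambda\sqrt{1+\lambda^2}}\ge\frac\pi{2\omega\lambda}.$$
Over one period $\int s_0^2\,dt\le\pi/\omega$. So the negative term of $\dot z$ contributes at most $\kappa\omega^K\Gamma m\pi/\omega^3$ in absolute value. This quantity is at most $1$ by the bounds on $K$ and $\kappa$, and at most $\kappa\omega^KP/8$ by the choice of $\lambda$. The positive term contributes $\kappa\omega^KP/4$. Thus $z$ never falls below $-1$ and gains a fixed positive amount in each period. The run reaches $z=1/2$ inside $X$.

\smallskip\noindent\emph{Suppose that $F$ has no root in $\mathbb N^m$.}
Let $\omega>0$, and let $\nu\in\mathbb N^m$ be a nearest integer point to $\alpha$. Both points lie in $[0,2/\omega]^m$, so $|F(\alpha)-F(\nu)|\le\sqrt\Gamma\max_j|\alpha_j-\nu_j|$. We have $|F(\nu)|\ge1$ and $|\sin\pi\alpha_j|\ge2|\alpha_j-\nu_j|$. Hence $|F(\alpha)|\ge1/2$ or $\Gamma\sum_j\sin^2(\pi\alpha_j)\ge1$. In both cases
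$$F(\alpha)^2+\frac\Gamma4\sum_{j=1}^m\sin^2(\pi\alpha_j)\ge\frac14.$$
Together with~\eqref{eq:lie}, this gives $\mathcal L_f(z-V)\le0$ wherever all $|u_j|^2\ge1/2$. The same inequality holds trivially where $\omega=0$.

The flow preserves each $|u_j|$. So along a curve of kind (a) from $\init^\delta$ we have $|u_j|\ge1-2\delta$, and therefore $\frac d{dt}(z-V)\le1.01\,|\dot x-f(x)|$ almost everywhere. It follows that $z\le\delta+2/100+1.01\,\delta<1/20$. The same bound holds along the exact solution from any point of $X\cap\init^\delta$, since its coordinates $\omega_j,u_j$ stay in their ranges and neither $f$ nor $V$ depends on $z$. A curve of kind (b) thus has $z<1/20+\delta$. Neither kind reaches $z\ge1/2-\delta$.\qed
\end{proof}

\section{Discussion}\label{sec:disc}

Bounded $\delta$-complete analysis applies to all Type 2 computable functions. Theorem~\ref{thm:main} cannot be extended that far. Let $c\ge0$ be a computable real given by a program, and consider $\dot x=c$ on $[0,2]$ with initial state $0$ and unsafe state $2$. A correct answer for $\delta=1$ would tell whether $c=0$, which is undecidable. This is why $\reach_{H,\delta}$ has to be decided exactly: a $\delta$-decision procedure would perturb the displacements and bring the drift back.

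Exact arithmetic is the only obstacle. Lemma~\ref{lem:runs} uses only that the maps $f_q$ are continuous, and Theorem~\ref{thm:acc} assumes nothing about $E$ beyond reflexivity. So for any signature of continuous functions that contains the polynomials, drift-free analysis reduces to the existential theory of the reals in that signature. For example, it is decidable for automata built from polynomials and the exponential function if Schanuel's conjecture holds~\cite{MW}.

Our schedules are far too long for practical use, and we do not claim that the complexity bound is optimal. We also do not know whether the absence of unsafe drift-free $\delta$-runs always implies that $H$ has a semialgebraic inductive invariant that proves its safety.

\section{Conclusion}\label{sec:concl}

For polynomial hybrid automata on compact boxes, $\delta$-complete analysis needs no bound on time or on the number of jumps, and one allowance $\delta$ for the accumulated signed error suffices for the entire run. The reason is that transitive closure becomes existentially definable once steps may be translated slightly. If the error is measured from the exact solution, or accumulated in absolute value, the problem is undecidable.

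\newpage
\section*{Appendix}
\paragraph{Proof of Lemma~\ref{lem:runs}.}
Let $C\ge1$ bound all $|f_q|$ on $X\times W$.

\smallskip\noindent\emph{Part 1.}
The jumps of a run are jump steps. Divide each flow, say in mode $q$, into time intervals $[t,t']$ of length at most $\rho/(2C)$. The mean of a bounded measurable function with values in $\R^n$ lies in the convex hull of its values. So there are finitely many $t_j\in[t,t']$ and $\tau_j\ge0$ with
$$x(t')-x(t)=\sum_j\tau_jf_q(x(t_j),w(t_j)),\qquad\sum_j\tau_j=t'-t.$$
Add these terms to $x(t)$ one at a time. All the resulting points, and all the points $x(t_j)\in I_q$, are within $\rho/2$ of $x(t)$. Hence each addition is a flow step, and the path stays within distance $1$ of $X\times Q$. It starts in $A$ and ends in $U$.

\smallskip\noindent\emph{Part 2.}
Delete the steps of the form $(a,a)$, and write the path as $(y_0,q_0),\dots,(y_m,q_m)$. Let $(x^*,q^*)\in U$ be within $\rho$ of its last point. The number $q_0$ is an integer and each step changes the last coordinate by an integer, so all $q_j$ are integers. Since $\rho<1$, no step is translated in the last coordinate, and $q_m=q^*$. We assign an action to step $j$.
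\begin{itemize}
\item If it is a translated flow step with data $(\tau,x,w)$, the action is to rest at $x$ for time $\tau$ with input $w$. Here $y_j-y_{j-1}=\tau f_{q_j}(x,w)$, and both $y_{j-1}$ and $y_j$ are within $2\rho$ of $x$.
\item If it is a translated jump step from $x$ to $x'$, the action is to take this jump exactly. Here $y_j-y_{j-1}=x'-x$ and $|y_{j-1}-x|=|y_j-x'|\le\rho$.
\end{itemize}
We start at $y_0$, perform the actions in order, and end at $x^*$. We bridge the $m+1$ gaps by straight segments, numbered $0,\dots,m$. Each segment is traversed in time $\rho/((m+1)C)$ with an arbitrary constant input.

Both ends of segment $j$ lie in $I_{q_j}$ and within $2\rho$ of $y_j$. So the whole segment lies in $X$, within $2\rho$ of $y_j$, and within $2\rho$ of one of its ends. We have obtained an unsafe candidate run that satisfies the initial and jump conditions exactly, and the invariants up to distance $2\rho$.

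It remains to bound the accumulated error. By telescoping, it equals the current state minus $Y$, where $Y$ is the sum of $y_0$, the integral of the vector fields up to the current time, and the displacements of all jumps taken so far. The bridging segments contribute at most $\rho$ in total to $Y$. Let $Y'$ be $Y$ without this contribution. During segment $j$ we have $Y'=y_j$. During the rest that belongs to step $j$, the point $Y'$ moves along a straight line from $y_{j-1}$ to $y_j$. In both cases $Y'$ is within $2\rho$ of the current state. Hence the accumulated error has norm at most $3\rho$.\qed

\end{document}
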